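# Measuring Nearly Perfect Joins in a Public Repository of Private Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a private sketch measure a join more accurately when the two datasets nearly agree? In the repository of Cook, Shyani and Mishra, a receiver who scores a classifier on $n$ rows incurs error of order $\sqrt n/\varepsilon$, even if the classifier is perfect. This paper asks how the error can depend on the number $t$ of rows in which two datasets differ. For $\varepsilon\le1$ and success probability $0.9$, there are two answers.

If the receiver holds one dataset, two extra noisy integers suffice to estimate $t$ within $O(\sqrt t/\varepsilon)$, whatever $t$ is. If both datasets are available only as sketches, accuracy at one scale must be paid for at another. Up to constant factors, a regular error bound $\varphi(t)$ is achievable for all $t\le n$ exactly when $\sum_{t:\varphi(t)\le t}\varphi(t)^{-2}=O(\varepsilon^2)$. In particular, the best error proportional to $\sqrt t$ is $\Theta(\sqrt{t\log(\varepsilon^2n)}/\varepsilon)$ when $\varepsilon^2n$ is large. The constructions use random hash functions and satisfy pure differential privacy. The lower bound holds for large $n$ and all $(\varepsilon,\delta)$-private sketches with $\delta\le\varepsilon^2/n$, linear or not, of any size.

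## 1 Introduction

A sender publishes a sketch once, without knowing which datasets it will be joined with. Some will be almost identical to the sender's, and others will be unrelated. Can one sketch be as accurate for each of them as a sketch tuned to that case?

The question arises in *model validation*. A hospital publishes a sketch of its diagnoses, and a company tests a classifier on the same million patients. An error of a thousand rows hides the difference between fifty mistakes and five hundred. It also arises in *data discovery*, where an analyst who owns no data wants to know how closely two published tables agree.

**The Two Settings.** In the repository model of Cook, Shyani and Mishra [4], a dataset is a set of rows $(\mathtt{id},y)$ with unique identifiers. Define the *mismatch* of two datasets by

$$t=|D\,\triangle\,D'|=|D|+|D'|-2|D\cap D'|.$$

Sizes can be published with error $O(1/\varepsilon)$, so estimating $t$ amounts to counting the joined rows whose labels agree. If $D'$ holds a classifier's predictions for the identifiers in $D$, then $t$ is twice the number of mistakes. Model validation uses one sketch and one raw dataset. Data discovery uses two sketches.

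**Problem statement**

**Problem 1.1.** *Publish a differentially private sketch whose error adapts to the mismatch, which is unknown at publication time.*

**Subproblem 1.2** (One sketch). *Estimate $t$ from $D'$ and a sketch of $D$.*

**Subproblem 1.3** (Two sketches). *Estimate $t$ from separately published sketches of $D$ and $D'$.*

**Contributions.** We settle both subproblems up to constant factors, for $\varepsilon\le1$ and success probability $0.9$.

(1) **Method.** The sender appends two integers to the sketch of [4]. The error of a linear query then depends only on its component orthogonal to the sender's data, apart from an additive $O(1/\varepsilon^2)$ for bounded queries (Thm. 5.1). Subproblem 1.2 is solved with error $O(\min\{t,\sqrt t/\varepsilon\})$, independent of the dataset sizes and the number of labels.

(2) **Lower bound.** Our main result is that two sketches cannot do as well. Every regular error bound that they achieve obeys a Kraft-type inequality, in which all scales share a total budget of $O(\varepsilon^2)$ (Thm. 6.3). This holds for large $n$ and arbitrary $(\varepsilon,\varepsilon^2/n)$-private sketches.

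(3) **Tightness.** Every regular error bound that satisfies the inequality is achieved, up to a constant, by a count sketch with unequal bucket probabilities (Thm. 6.2).

## 2 Related Work

**Private Joins.** Cook et al. [4] answer linear queries from a noisy count sketch [3]. For optimization they introduce a clipped score, whose mean is the query's value times a factor that the receiver does not know. Our first construction publishes a noisy empirical value of that factor.

**Private Distance Sketches.** Kenthapadi et al. [9] and Stausholm [14] estimate squared distances from noisy random projections. The best projection dimension depends on the distance being estimated. Pagh and Stausholm [13] use sampling at many scales to estimate symmetric differences within a chosen relative error, plus an additive term. Our second construction combines these two ideas. What is new is the allocation among scales and the proof that no sketch improves on it.

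**Two-Party Lower Bounds.** For constant $\varepsilon$, the Hamming distance between $n$-bit strings requires error of order $\sqrt n$, even with interaction [11, 8]. As noted in [13], restricting the universe gives a bound in terms of $t$. Chakraborty et al. [2] determine minimax rates for private correlation estimation between two servers, and Hadar et al. [7] do so under communication constraints. Bounds for a single scale cannot separate Subproblems 1.2 and 1.3, because two sketches attain $O(\sqrt t/\varepsilon)$ at any one scale chosen in advance. We know of no earlier lower bound for private distance sketches that accumulates across scales.

**Techniques.** Ratio estimators are classical. Without privacy, Gao and Long [6] divide by the inner product of a vector with its own quantization, which gives the cancellation used in §5. Identity (5) in our lower bound is a discrete relative of the dissipation of Fisher information under heat flow [15] and of the pinning lemma [12]. Logarithmic costs of adaptation are familiar in nonparametric statistics [10].

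## 3 Preliminaries

**Notation** Throughout, $0<\varepsilon\le1$, norms are Euclidean, and the constants in $O,\Omega,\Theta$ are absolute. We write $z=(\mathtt{id},y)$ for a row and $D+z$ for $D\cup\{z\}$.

**Differential Privacy** A sketching algorithm $A$ is $(\varepsilon,\delta)$-*private* if

$$\Pr[A(D)\in E]\le e^\varepsilon\Pr[A(D')\in E]+\delta$$

for every event $E$ and all $D,D'$ that differ by adding or removing a row. It is $\varepsilon$-*private* if $\delta=0$. All parties may use a public random seed, independent of the data, and privacy must hold for each value of the seed. Their other coins are independent. Sketches take countably many values.

**Private Count Sketches** The distribution $\mathrm{TGeom}(e^{-\varepsilon})$ gives each integer $j$ probability proportional to $e^{-\varepsilon|j|}$. Its variance $\sigma^2$ is $\Theta(\varepsilon^{-2})$ and at most $2/\varepsilon^2$. Its fourth moment is $O(\varepsilon^{-4})$.

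Given hash functions $h$ into $\{1..b\}$ and $s$ into $\{-1,1\}$, the private count sketch has entries

$$C_j=\sum_{z\in D:\,h(z)=j}s(z)+Z_j,\qquad Z_j\sim\mathrm{TGeom}(e^{-\varepsilon})\text{ independently}.$$

It is $\varepsilon$-private for every $h$ and $s$. For accuracy we assume that all hash values are independent, and uniform unless stated otherwise.

**Error Profiles** The following definition specifies the regular error bounds mentioned above.

**Definition 3.1.** An *error profile* is a nondecreasing function $\varphi:[0,n]\to[0,\infty)$ such that $\varphi(t)/t$ is positive and nonincreasing on $(0,n]$. A scheme *has error* $\varphi$ if, for every pair of datasets with mismatch $t\le n$, its output $\hat t$ satisfies

$$\Pr[\,|\hat t-t|\le\varphi(t)\,]\ge0.9.$$

Every nonzero, nonnegative, nondecreasing concave function is an error profile.

## 4 Method Overview

### 4.1 Intuition and alternative approaches

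**Look up every row.** The linear estimator of [4] sums a noisy membership estimate over the rows of $D'$. Every row contributes noise, so the standard deviation is $\Omega(\sqrt{|D'|}/\varepsilon)$ even when $D=D'$.

**Subtract two sketches.** Common rows cancel in the difference of two count sketches. Its squared norm, corrected for bias, estimates $t$ with variance $O(t^2/b+t/\varepsilon^2+b/\varepsilon^4)$. This is $O(t/\varepsilon^2)$ only for $b\approx\varepsilon^2t$, and the sender does not know $t$.

**Solution: Publish the sender's own score.** The sender looks up its own rows in the finished sketch and publishes the noisy total. Rows in $D\cap D'$ contribute the same noise to this total and to the receiver's. When the totals are compared, only the $t$ mismatched rows contribute lookup noise.

With two sketches, the corresponding calculation contains the inner product of the two senders' noise vectors. Neither sender knows it. Section 6 shows that no other method avoids a loss.

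### 4.2 Protocol

For a sketch $C$, let $R(z)=s(z)\operatorname{sgn}(C_{h(z)})\in\{-1,0,1\}$. This is the clipped lookup of [4].

---

**Algorithm 1** `SenderWithScore`

All noise is drawn independently from $\mathrm{TGeom}(e^{-\varepsilon/3})$.

1. Compute a private count sketch $C$ of $D_S$ with a public number $b$ of buckets.
2. Set $\hat m=|D_S|+Z'$ and $\hat S=\sum_{z\in D_S}R(z)+Z''$.
3. Publish $C$, $\hat m$ and $\hat S$.

---

Once $C$ is fixed, both quantities in step 2 have sensitivity one. Adaptive composition shows that Algorithm 1 is $\varepsilon$-private.

## 5 Linear queries

Let $v$ be the indicator vector of $D_S$. A receiver with rows $(\mathtt{id},x)$ and a function $f$ sets $q(\mathtt{id},y)=f(x,y)$, with $q=0$ on all other identifiers. The sum of $f$ over the join is $\langle q,v\rangle$. Below, $B$ is a sufficiently large absolute constant.

---

**Algorithm 2** `ReceiverRatio`

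1. If $\hat m<B/\varepsilon^2$ or $\hat S\le0$, return $0$.
2. Otherwise return $\hat m\,\langle q,R\rangle/\hat S$.

---

**Theorem 5.1.** *Let $m=|D_S|\le b$. Fix a finitely supported query $q$ and write $q=\alpha v+q_\perp$, where $\langle q_\perp,v\rangle=0$. With probability at least $0.95$, Algorithm 2 estimates $\langle q,v\rangle$ within*

$$O\!\left(\frac{\|q_\perp\|}{\varepsilon}+|\alpha|\min\Big\{m,\frac1{\varepsilon^2}\Big\}\right).$$

Here $\alpha$ is the average of $q$ over $D_S$, taken to be zero if $m=0$. Since $|\alpha|\sqrt m\le\|q\|$, the bound is always $O(\|q\|/\varepsilon)$. The linear estimator of [4] has standard deviation $\Omega(\|q\|/\varepsilon)$ on every input.

**Corollary 5.2.** *If $b\ge|D_S|$, a receiver holding $D'$ can use the output of Algorithm 1 to estimate $t=|D_S\triangle D'|$ within $O(\min\{t,\sqrt t/\varepsilon\})$ with probability $0.9$. The same holds if the receiver's answer must be $\varepsilon$-private with respect to $D'$.*

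Thus, when the parties hold the same identifiers, a fixed classifier with $L$ mistakes can be scored within $O(\sqrt L/\varepsilon)$.

The corollary is optimal at each scale. The following bound is of a known kind [11, 8, 2]. We prove the version needed later.

**Proposition 5.3.** *Let $n$ be sufficiently large and $\delta\le\varepsilon^2/n$. Fix $n$ rows with distinct identifiers. Suppose an $(\varepsilon,\delta)$-private one-sketch scheme estimates the mismatch of any two subsets of these rows within $r$, with probability $0.9$. Then $r=\Omega(\min\{n,\sqrt n/\varepsilon\})$.*

Appendices A and B contain the proofs.

## 6 Comparing two sketches

Now two senders publish sketches, and an analyst sees only those sketches and the seed. A single quantity determines which profiles are achievable.

**Definition 6.1.** The *cost* of an error profile is

$$\mathrm{Cost}(\varphi)=\sum_{t\in\{1..n\}:\ \varphi(t)\le t}\frac1{\varphi(t)^2}.$$

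Values of $t$ with $\varphi(t)>t$ are omitted because the answer $0$ is accurate enough for them.

### 6.1 Allocating buckets to scales

Let $\tau_0$ be the least power of two that is at least $B/\varepsilon^2$. The *levels* are the powers of two in $[\tau_0,n]$. For a level $\tau$, set

$$b_\tau=\left\lceil\frac{\tau^2}{\varphi(\tau)^2}+B\sqrt{\tau/\tau_0}\right\rceil,\qquad \pi_\tau=\frac1{8\varepsilon^2\tau}.$$

Level $\tau$ has $b_\tau$ buckets, and the public hash function sends a row to each of them with probability $\pi_\tau$. A row goes to at most one bucket over all levels, and is discarded with the remaining probability. Each sender publishes the resulting private count sketch, with noise $\mathrm{TGeom}(e^{-\varepsilon})$.

---

**Algorithm 3** `CompareSketches`

1. For each level, set $\displaystyle\hat t_\tau=\frac1{b_\tau\pi_\tau}\sum_{j\text{ in level }\tau}\big((C_j-C'_j)^2-2\sigma^2\big)$.
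2. Let $\hat\tau$ be the smallest level with $\hat t_\tau\le\tau$, or the largest level if none qualifies.
3. Return $0$ if there are no levels or $\hat\tau=\tau_0$. Otherwise return $\hat t_{\hat\tau}$.

---

**Theorem 6.2.** *If an error profile satisfies $\mathrm{Cost}(\varphi)\le\varepsilon^2$, this scheme is well defined and $\varepsilon$-private, uses $O(\varepsilon^2n)$ buckets, and has error $O(\varphi)$. The datasets may have any size.*

The proof is in Appendix C.

### 6.2 Analysis of arbitrary sketches

The converse allows the two senders to use different algorithms, with unlimited time and space.

**Theorem 6.3.** *Let $n$ be sufficiently large, let $\delta\le\varepsilon^2/n$, and let $\varphi$ be an error profile. Fix $n$ rows with distinct identifiers. If a scheme with two $(\varepsilon,\delta)$-private sketches has error $\varphi/32$ on subsets of these rows, then*

$$\mathrm{Cost}(\varphi)=O(\varepsilon^2).$$

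Since $\mathrm{Cost}(a\varphi)\le\mathrm{Cost}(\varphi)/a^2$ for $a\ge1$, the two theorems match up to constant factors.

The proof, in Appendix D, gradually replaces rows shared by the senders with independently drawn rows. It tracks how much one additional shared row would affect each sketch. This influence starts at $O(\varepsilon^2)$ by privacy, and it stays nonnegative. We show that, averaged over the two senders, it decreases at a rate at least the Fisher information that the sketches carry about the amount replaced. The information available over all scales is therefore $O(\varepsilon^2)$.

**Corollary 6.4.** *Suppose $\varepsilon^2n$ is sufficiently large, $\delta\le\varepsilon^2/n$, and there are at least $n$ identifiers. The infimum of the $a$ for which two $(\varepsilon,\delta)$-private sketches can have error $a\sqrt t/\varepsilon$ for all $t\le n$ is*

$$\Theta\big(\sqrt{\log(\varepsilon^2n)}\big).$$

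*Proof.* For $a\ge1$, this profile has cost $(\varepsilon^2/a^2)\sum_{a^2/\varepsilon^2\le t\le n}1/t$. Taking $a^2=1+\ln(\varepsilon^2n)$ makes the cost at most $\varepsilon^2$, so Thm. 6.2 applies.

Conversely, suppose $a$ is achievable and put $a'=\max\{1,32a\}$. Thm. 6.3 gives $\ln(\varepsilon^2n/a'^2)-1=O(a'^2)$. Hence $\ln(\varepsilon^2n)=O(a'^2)$. ∎

By Cor. 5.2, this factor disappears if one party may read the other's sketch before publishing, even when both require privacy. It is therefore a cost of non-interaction.

**Future Work.** We have treated equal privacy budgets of at most one. The achievable profiles for unequal or larger budgets remain to be determined, as do the optimal constants.

# Appendices

## A Linear Queries: Proof of Theorem 5.1

**Lemma A.1.** *If $m\le b$, there is a $\beta\ge\varepsilon/10$ such that every finitely supported $u$ satisfies*

$$\mathbf E\langle u,R\rangle=\beta\langle u,v\rangle,\qquad\mathrm{Var}\langle u,R\rangle\le20\|u\|^2.$$

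*Proof.* If $z\notin D_S$, then $s(z)$ is independent of $C$ and $h$, so $\mathbf ER(z)=0$.

If $z\in D_S$, then $R(z)=\operatorname{sgn}(1+X)$. Here $X$ is the signed sum of the noise and the colliding rows. It is symmetric, and its law does not depend on $z$. As in [4, Lemma D.5], symmetry gives $\beta=\mathbf ER(z)=\Pr[X\in\{0,1\}]$. Considering only the case of no collision,

$$\beta\ge(1-1/b)^{m-1}(1-e^{-\varepsilon/3})\ge e^{-1}(1-e^{-1/3})\,\varepsilon\ge\varepsilon/10.$$

For the variance we use the Efron–Stein inequality [5]. It bounds the variance of a function of independent variables by half the sum of the expected squared changes caused by resampling each variable.

Put $U_j=\sum_{h(z)=j}s(z)u(z)$, so that $\langle u,R\rangle=\sum_jU_j\operatorname{sgn}(C_j)$. Resampling $Z_j$ changes this by at most $2|U_j|$. The expected squares sum to at most $4\|u\|^2$.

Resampling $(h(z),s(z))$, with old and new buckets $j$ and $j'$, changes it by at most

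$$2|u(z)|+2v(z)\big(|U_j^{-z}|+|U_{j'}^{-z}|\big),$$

where $U^{-z}$ omits row $z$. The expected square is at most $12u(z)^2+24v(z)\|u\|^2/b$. These terms sum to at most $36\|u\|^2$, since $m\le b$. ∎

*Proof of Theorem 5.1.* By Lemma A.1 and Chebyshev's inequality, the following four bounds hold together with probability at least $0.96$:

$$|Z'|,|Z''|\le50/\varepsilon,\qquad|\langle v,R\rangle-\beta m|\le50\sqrt m,\qquad|\langle q_\perp,R\rangle|\le50\|q_\perp\|.$$

The true answer is $\alpha m$. If $\hat m<B/\varepsilon^2$, then $m=O(1/\varepsilon^2)$, and returning $0$ meets the claimed bound.

Otherwise $m\ge(B-50)/\varepsilon^2$. For large $B$, we get $\hat m\le2m$ and

$$\hat S\ge\varepsilon m/10-50\sqrt m-50/\varepsilon\ge\varepsilon m/20.$$

Thus $0<\hat m/\hat S\le40/\varepsilon$. Since $\langle q,R\rangle=\alpha(\hat S-Z'')+\langle q_\perp,R\rangle$, the error equals

$$\alpha Z'+\frac{\hat m}{\hat S}\big(\langle q_\perp,R\rangle-\alpha Z''\big).$$

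Its magnitude is $O(\|q_\perp\|/\varepsilon+|\alpha|/\varepsilon^2)$, and $m\ge1/\varepsilon^2$ in this case. ∎

*Proof of Corollary 5.2.* Let $q$ be the indicator vector of $D'$. Then $|\alpha|\le1$ and $\|q_\perp\|\le\|q-v\|=\sqrt t$. Let $\tilde t$ be $\hat m+|D'|$ minus twice the output of Algorithm 2. On the event above,

$$|\tilde t-t|\le K(\sqrt t/\varepsilon+1/\varepsilon^2)$$

for an absolute constant $K$. Return $0$ if $\tilde t<(2K+2)/\varepsilon^2$, and return $\tilde t$ otherwise.

If $t\le1/\varepsilon^2$, the output is $0$ and the error is $t\le\sqrt t/\varepsilon$. If $t>1/\varepsilon^2$, either output has error at most $(4K+2)\sqrt t/\varepsilon$.

The receiver uses $D'$ only through $|D'|$ and $\langle q,R\rangle$, which are integers of sensitivity one. Adding $\mathrm{TGeom}(e^{-\varepsilon/2})$ noise to each makes the answer $\varepsilon$-private. With probability $0.99$, both noise values are $O(1/\varepsilon)$. They then change $\tilde t$ by $O(1/\varepsilon^2)$, which is absorbed by increasing $K$. ∎

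## B One Scale: Proof of Proposition 5.3

Identify subsets with strings in $\{-1,1\}^n$, so that the mismatch is the Hamming distance $d$. Let the sender's input $X$ be uniform, and let $M$ be its sketch together with the seed.

Put $\mu_i=\mathbf E[X_i\mid M,X_{-i}]$ and $\kappa=\tanh(\varepsilon/2)$. Given $X_{-i}$, let $p_\pm$ be the laws of $M$ for $X_i=\pm1$. Then $\mu_i=(p_+-p_-)/(p_++p_-)$ and

$$p_+-p_--\kappa(p_++p_-)=(1-\kappa)(p_+-e^\varepsilon p_-).$$

This identity, its mirror image and privacy give $\mathbf E(|\mu_i|-\kappa)_+\le\delta$. Hence, for $n\ge24$,

$$\mathbf E\mu_i^2\le\kappa^2+2\delta\le\varepsilon^2/3.\tag{1}$$

**Step 1: $r=\Omega(\sqrt n)$.** Let $X'$ be a conditionally independent copy of $X$ given $M$. By (1) and Jensen's inequality,

$$\mathbf E\,d(X,X')=\tfrac12\sum_i\Big(1-\mathbf E\big[\mathbf E[X_i\mid M]^2\big]\Big)\ge n/3.$$

So $d(X,X')\ge n/10$ with probability at least $1/4$.

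Give the receiver an independent uniform string $Y$. With probability at least $0.8$, its output is within $r$ of both $d(X,Y)$ and $d(X',Y)$. Therefore, with probability at least $0.05$,

$$d(X,X')\ge n/10\quad\text{and}\quad|d(X,Y)-d(X',Y)|\le2r.$$

Given $X$ and $X'$, this difference is a sum of $d(X,X')$ independent uniform signs. The event thus has probability $O((r+1)/\sqrt n)$, which proves the claim.

**Step 2: dependence on $\varepsilon$.** Put $\theta=\min\{1,1/(\varepsilon\sqrt n)\}$. Now obtain $Y$ by flipping each bit of $X$ with probability $(1-\theta)/2$. The relative entropy of the new law of $(Y,M)$ from its law in Step 1 is the mutual information

$$I(Y;M)\le\sum_iI(Y_i;M,X_{-i})\le\theta^2\sum_i\mathbf E\mu_i^2\le1/3.$$

The first inequality uses the chain rule and the fact that $Y_{<i}$ can be generated from $X_{-i}$. The second bounds relative entropy by $\chi^2$ divergence. By Pinsker's inequality, the two laws are within total variation distance $1/2$.

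In the two experiments, $d(X,Y)$ has mean $n/2$ and $n(1-\theta)/2$, and variance at most $n/4$. The output is within $r+5\sqrt n$ of the respective mean with probability at least $0.89$. These two intervals must intersect, so $r\ge\theta n/4-5\sqrt n$. Together with Step 1, this gives $r=\Omega(\theta n)$. ∎

## C Comparing Sketches: Proof of Theorem 6.2

**The scheme is well defined.** For a power of two $\tau\le n$, let $w_\tau=\tau^2/\varphi(\tau)^2$. If $w_\tau\ge4$, every integer $t\in(\tau/2,\tau]$ has $\varphi(t)\le\varphi(\tau)\le t$. These integers contribute at least $w_\tau/(2\tau)$ to the cost. Consequently,

$$\sum_{\tau:\,w_\tau\ge4}\frac{w_\tau}\tau\le2\varepsilon^2,\qquad w_\tau\le\max\{4,2\varepsilon^2\tau\}.\tag{2}$$

For large $B$, the total bucket probability is

$$\sum_\tau b_\tau\pi_\tau\le\frac14+\frac1{8\varepsilon^2\tau_0}\sum_{j\ge0}\frac{5+B2^{j/2}}{2^j}\le\frac14+\frac{10+4B}{8B}\le1.$$

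Also, (2) gives $b_\tau=O(\varepsilon^2\tau)$, so there are $O(\varepsilon^2n)$ buckets. A row changes at most one counter, by one, which proves privacy.

**Lemma C.1.** *For every level, $\mathbf E\hat t_\tau=t$ and $\mathrm{Var}\,\hat t_\tau\le K(t+\tau)^2/b_\tau$, where $K$ is an absolute constant independent of $B$.*

*Proof.* This is the usual second-moment calculation [1], with noise. Write $b=b_\tau$ and $\pi=\pi_\tau$. Split $C_j-C'_j=S_j+N_j$ into data and noise. The sum in Algorithm 3 then has four parts:

- The number of mismatched rows hashed to this level has mean $tb\pi$ and variance at most $tb\pi$.
- The signed collisions between distinct mismatched rows have mean zero and variance at most $2t^2b\pi^2$.
- The term $2\sum_jS_jN_j$ has mean zero and variance $8\sigma^2tb\pi$.
- The term $\sum_j(N_j^2-2\sigma^2)$ has mean zero and variance $O(b/\varepsilon^4)$.

The variance of their sum is at most four times the sum of their variances. Divide by $(b\pi)^2$ and substitute $1/\pi=8\varepsilon^2\tau$. ∎

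**Choosing the level.** We have $\sum_\tau1/b_\tau\le4/B$. For large $B$, Chebyshev's inequality shows that, with probability at least $0.95$,

$$|\hat t_\tau-t|\le(t+\tau)/4\quad\text{for every level }\tau.$$

On this event, any level that passes the test $\hat t_\tau\le\tau$ has $t\le5\tau/3$. The largest level exceeds $n/2$, so $t\le2\hat\tau$ whether or not a level passes. If $\hat\tau>\tau_0$, then level $\hat\tau/2$ failed the test, which forces $\hat\tau<4t$.

At most three levels lie in $[t/2,4t)$. A second use of Chebyshev's inequality shows that, with probability at least $0.95$, each has error

$$O\big((t+\tau)/\sqrt{w_\tau}\big)=O(\varphi(\tau))=O(\varphi(t)).$$

This covers the case $\hat\tau>\tau_0$.

If $\hat\tau=\tau_0$ or there are no levels, the output is $0$ and $t\le2\tau_0\le4B/\varepsilon^2$. For $t=0$ the answer is exact. Otherwise, let $\tau$ be the largest power of two that is at most $t$. By (2), $t/\varphi(t)\le2\sqrt{w_\tau}=O(1)$. ∎

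## D All Scales: Proof of Theorem 6.3

We first bound the total Fisher information along a path of input distributions. We then show that each scale needs its own share of that total.

### D.1 A path of input distributions

Fix the $n$ rows. Let $\Lambda_\lambda$ be a random subset containing each row independently with probability $1-e^{-\lambda/n}$. For a function $\Psi$ on subsets, write $\nabla_z\Psi(W)=\Psi(W+z)-\Psi(W)$. Differentiating the product distribution gives

$$\frac d{d\lambda}\mathbf E\,\Psi(\Lambda_\lambda)=\mathbf E\,\mathbf E_z\nabla_z\Psi(\Lambda_\lambda).\tag{3}$$

Here and below, $z$ and $z'$ are independent uniform rows.

For $\lambda\in[1,n]$, draw $W\sim\Lambda_{n-\lambda}$ and $\Lambda,\Lambda'\sim\Lambda_\lambda$ independently. Give the senders

$$D=W\cup\Lambda,\qquad D'=W\cup\Lambda'.$$

A row is mismatched when it is outside $W$ and in exactly one of $\Lambda,\Lambda'$. The mismatch is therefore binomial, with mean

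$$\mu(\lambda)=\frac{2n}e\big(1-e^{-\lambda/n}\big).$$

Note that $\mu(\lambda)\le2\lambda/e$ and $\mu'(\lambda)\ge2/e^2>1/4$.

For a fixed seed, let $P_\lambda(M,M')$ be the joint law of the two sketches. Define the Fisher information

$$\mathcal I(\lambda)=\mathbf E_{\rm seed}\sum_{M,M'}\frac{(\partial_\lambda P_\lambda(M,M'))^2}{P_\lambda(M,M')}.$$

### D.2 The total information is bounded

**Lemma D.1.** *For any two $(\varepsilon,\delta)$-private sketching algorithms,*

$$\int_1^n\mathcal I(\lambda)\,d\lambda\le(e^\varepsilon-1)^2+4n\delta.$$

*Proof.* It suffices to treat a fixed seed. Let $A$ be the first sender's algorithm. Suppressing $\lambda$, $W$ and $M$ from the notation, put

$$F=\Pr[A(W\cup\Lambda_\lambda)=M].$$

Let $F_z$ and $F_{zz'}$ be the same quantity with $W$ replaced by $W+z$ and $W+z+z'$. Each is a probability distribution in $M$. Define $G$ and $G_z$ in the same way for the second sender. By (3), $\partial_\lambda F=\mathbf E_z(F_z-F)$.

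Conditioning on $z\in\Lambda_\lambda$ shows that $F\ge(1-e^{-\lambda/n})F_z$. Thus $F_z\le(n+1)F$ for $\lambda\ge1$, and likewise $F_{zz'}\le(n+1)F_{z'}$. Terms below with a zero denominator therefore have a zero numerator, and we omit them. The summands defining $V$ below, and their derivatives, are bounded by $\sum_X\Pr[A(X)=M]$ times a constant depending on $n$. This justifies termwise differentiation.

Define

$$J_F(z,z')=\sum_M\frac{(F_z-F)(F_{z'}-F)}F=\sum_M\frac{F_zF_{z'}}F-1,$$

and define $J_G$ similarly.

**Step 1: separate the senders.** We have $P_\lambda=\mathbf E_W[FG]$. The parameter of $W$ decreases with $\lambda$, so (3) gives

$$\begin{aligned}\partial_\lambda P_\lambda&=\mathbf E_{W,z}\big[(F_z-F)G+F(G_z-G)-(F_zG_z-FG)\big]\\&=-\mathbf E_{W,z}\big[(F_z-F)(G_z-G)\big].\end{aligned}$$

By Cauchy–Schwarz over $W$,

$$\frac{(\partial_\lambda P_\lambda)^2}{P_\lambda}\le\mathbf E_W\frac{\big(\mathbf E_z[(F_z-F)(G_z-G)]\big)^2}{FG}.$$

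Expanding the square and summing over $M,M'$ gives

$$\mathcal I(\lambda)\le\mathbf E_{W,z,z'}[J_FJ_G]\le\tfrac12\,\mathbf E_{W,z,z'}\big[J_F^2+J_G^2\big].\tag{4}$$

**Step 2: charge each sender's term to a potential.** Let

$$V(\lambda)=\mathbf E_{W,z}\sum_M\frac{F_z^2}F-1\ge0.$$

This is the average $\chi^2$ divergence caused by one additional shared row. Write $\rho=F_z/F$. For fixed $W$ and $z$,

$$\begin{aligned}\partial_\lambda\frac{F_z^2}F&=\mathbf E_{z'}\big[2\rho(F_{zz'}-F_z)-\rho^2(F_{z'}-F)\big]\\&=\mathbf E_{z'}\Big[2\rho F_{zz'}-\rho^2F_{z'}-\frac{F_z^2}F\Big].\end{aligned}$$

By (3), the changing law of $W$ contributes a further $-\mathbf E_{z'}[F_{zz'}^2/F_{z'}-F_z^2/F]$. Adding the two contributions yields

$$-V'(\lambda)=\mathbf E_{W,z,z'}\sum_M\frac{(F_{zz'}-\rho F_{z'})^2}{F_{z'}}.\tag{5}$$

Since $\sum_MF_{z'}=1$, Cauchy–Schwarz bounds the inner sum from below by

$$\Big(\sum_M(F_{zz'}-\rho F_{z'})\Big)^2=\Big(1-\sum_M\frac{F_zF_{z'}}F\Big)^2=J_F(z,z')^2.$$

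Therefore

$$\int_1^n\mathbf E_{W,z,z'}[J_F^2]\,d\lambda\le V(1)-V(n)\le V(1).\tag{6}$$

**Step 3: use privacy.** The distributions $F$ and $F_z$ are mixtures, with the same weights, of sketches of equal or neighboring datasets. They therefore satisfy the $(\varepsilon,\delta)$ inequalities in both directions. With $\gamma=e^\varepsilon-1$, this gives

$$\sum_MF\,(|\rho-1|-\gamma)_+\le\sum_M(F_z-e^\varepsilon F)_++\sum_M(F-e^\varepsilon F_z)_+\le2\delta.$$

Because $|\rho-1|\le n$, we have $(\rho-1)^2\le\gamma^2+2n(|\rho-1|-\gamma)_+$. Hence

$$V(1)=\mathbf E_{W,z}\sum_MF(\rho-1)^2\le\gamma^2+4n\delta.$$

Steps 2 and 3 apply equally to $G$. Combining them with (4) proves the lemma. ∎

### D.3 Each scale needs its share

*Proof of Theorem 6.3.* Let $\tau_1$ be a sufficiently large absolute constant, and assume $n\ge\tau_1$. Call the numbers $\tau=n2^{-j}\ge\tau_1$, for integers $j\ge0$, the *scales*. A scale is *active* if $\varphi(\tau)\le\tau$. We claim that every active scale satisfies

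$$\int_{\tau/2}^\tau\mathcal I(\lambda)\,d\lambda=\Omega\!\left(\frac\tau{\varphi(\tau)^2}\right).\tag{7}$$

A receiver can sketch its own dataset, so a two-sketch scheme is also a one-sketch scheme. Proposition 5.3, applied to $\lfloor\tau\rfloor$ of the rows, gives $\varphi(\tau)=\Omega(\sqrt\tau)$. Put

$$r=\varphi(\tau)/32+10\sqrt\tau=O(\varphi(\tau)).$$

Since $\tau$ is active and large, $8r\le\tau/2$.

Take $\lambda\in[\tau/2,\tau]$. By Chebyshev's inequality, the mismatch is within $10\sqrt\tau$ of $\mu(\lambda)$ with probability at least $0.99$. In that case it is at most $2\tau/e+10\sqrt\tau\le\tau$. The analyst's answer is therefore within $r$ of $\mu(\lambda)$ with probability at least $0.89$.

Suppose $[\lambda,\lambda+8r]\subseteq[\tau/2,\tau]$. The means at the two endpoints differ by more than $2r$. So the analyst's views at these endpoints, including the seed, are at total variation distance at least $0.78$. By Cauchy–Schwarz,

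$$0.78\le\frac12\int_\lambda^{\lambda+8r}\mathbf E_{\rm seed}\sum_{M,M'}|\partial_xP_x|\,dx\le\frac12\left(8r\int_\lambda^{\lambda+8r}\mathcal I(x)\,dx\right)^{1/2}.$$

Each such interval thus contributes at least $1/(4r)$ to the integral of $\mathcal I$. At least $\tau/(32r)$ of them fit in $[\tau/2,\tau]$ with disjoint interiors. This proves (7).

The intervals $[\tau/2,\tau]$ for different scales also have disjoint interiors, and they lie in $[1,n]$. For $\varepsilon\le1$ and $\delta\le\varepsilon^2/n$, the bound in Lemma D.1 is at most $7\varepsilon^2$. Hence

$$\sum_{\tau\text{ active}}\frac\tau{\varphi(\tau)^2}=O(\varepsilon^2).\tag{8}$$

It remains to compare (8) with the cost. Assign each $t\in\{1..n\}$ with $\varphi(t)\le t$ to the smallest scale $\tau\ge t$. Since $\varphi(t)/t$ is nonincreasing, that scale is active and $\varphi(t)\ge(t/\tau)\varphi(\tau)$.

The ratio $t/\tau$ exceeds $1/2$, except at the smallest scale, where it is at least $1/(2\tau_1)$. At most $\tau$ integers are assigned to $\tau$, so they contribute $O(\tau/\varphi(\tau)^2)$ to the cost. By (8), $\mathrm{Cost}(\varphi)=O(\varepsilon^2)$. ∎
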